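# Learning probabilistic disjunctions: from feature feedback to labels alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic disjunction model, each document receives one of $k$ labels from an unknown set of $s$ predictive topics, out of $T$ topics in all. Poulis and Dasgupta showed that maximum likelihood is NP-hard for this model, and that it can be learned from $O(s\log(Tk))$ documents if the annotator also gives reliable feature feedback. We show that accurate prediction needs neither the feedback nor the dependence on $T$. If predictive topics make up a constant fraction $\mu$ of each document, a linear-time update learns to any constant accuracy from $O(s\log k)$ labels alone, and this is optimal. We also determine the exponent of $\mu$. Up to fixed polynomial factors in the other parameters, $\tilde O(1/\mu)$ labels suffice for efficient learning, and under the subexponential LWE assumption no smaller power of $1/\mu$ does. Finally, we extend the guarantee for feature feedback to annotators who are systematically misleading.

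## 1 INTRODUCTION

An annotator who files a news story under "health" can also point to the word "vaccine" as the reason. Such *feature feedback* is cheap to collect while the labeling is under way. But many corpora have already been labeled without it, and annotators who do supply it may keep pointing to the wrong words. When does a learner really need this feedback, and how good must it be?

Poulis and Dasgupta [2017] introduced a model in which these questions can be made precise. In their *probabilistic disjunction model* (PDM), a document is a mixture of $T$ topics. Each of $s$ predictive topics carries one of $k$ labels, and the remaining topics carry none. A document inherits the label of a predictive topic drawn at random from its mixture. They proved that finding a maximum-likelihood PDM is NP-hard. They then gave an efficient algorithm that uses feature feedback. It needs $O(s\log(Tk))$ documents, provided that the predictive topics are equally prevalent and that the annotator neither neglects them nor makes systematic errors.

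Consider, however, a story that is one-fifth about immunization and four-fifths about routine matters. Its label is already useful evidence, because the topic responsible for it is a visible part of the story. A long report whose label is decided by one passing remark is a very different matter. This suggests that the value of feedback depends on the fraction of a document that belongs to predictive topics. We call this fraction the *predictive mass*.

**Contributions.** Our main result (Theorem 1) is an efficient algorithm that uses labels alone. If the predictive mass is at least $\mu$, it estimates the conditional label distribution to squared error $\epsilon$ from
$$O\!\left(\frac{s}{\mu^2\epsilon^2}\log\frac{k}{\mu\epsilon}\right)$$
documents. For constant $\mu$ and $\epsilon$, this replaces $O(s\log(Tk))$ by $O(s\log k)$. It also dispenses with the feedback, with both assumptions on the annotator, and with the condition on prevalence. The order $s\log k$ is optimal (Theorem 2).

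We then turn to small predictive mass. A second algorithm needs $\tilde O(Tk^2/(\mu\epsilon))$ labels (Theorem 3). Under a standard lattice assumption, no polynomial-time learner can improve the exponent of $1/\mu$ (Theorem 4). Feedback removes this factor, and we show that it remains useful under a much weaker condition than that of Poulis and Dasgupta (Theorem 5).

Our guarantees concern prediction, whereas theirs identify the label of each topic. Identification from labels alone is impossible in general: if two topics always occur with equal weight, exchanging their labels changes nothing that the learner sees. The gain in label complexity is not just a result of this change of goal, since their algorithm does not use a topic for prediction until it has been selected $\Omega(\log(Tk))$ times.

Section 2 discusses earlier work. Section 3 defines the model and presents the main result. Section 4 treats small predictive mass, and Section 5 treats misleading feedback. The proofs are in the appendix.

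## 2 RELATED WORK

The closest work is that of Poulis and Dasgupta [2017], and we know of no later improvement to their bounds for the PDM. Subsequent theory has mostly concerned other protocols. These include *discriminative* feature feedback, in which the annotator explains how two instances differ [Dasgupta et al., 2018, Dasgupta and Sabato, 2020, Sabato, 2023], and feature feedback in linear bandits [Oswal et al., 2019].

A binary PDM is a probabilistic concept in the sense of Kearns and Schapire [1994]. It is also a halfspace with instance-dependent label noise. Efficient distribution-free algorithms for such halfspaces achieve error close to the largest noise rate [Diakonikolas et al., 2019], which in a PDM can be $1/2$.

Our first algorithm descends from Winnow [Littlestone, 1988]. Its linear multiplicative step and logarithmic potential follow Prod [Cesa-Bianchi et al., 2007] and Soft-Bayes [Orseau et al., 2017]. The idea of fitting a well-specified nonlinear model by online linear updates appears in the Isotron [Kalai and Sastry, 2009] and the Sparsitron [Klivans and Meka, 2017]. Those algorithms treat monotone functions of one linear form, whereas a PDM is a ratio of linear forms with an unknown denominator. Our second algorithm applies the online Newton step of Hazan et al. [2007] to a suitable linear payoff.

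Subexponential hardness of learning with errors (LWE) [Regev, 2009] has been used for lower bounds on noisy halfspaces [Diakonikolas et al., 2022] and juntas [Vardi, 2026]. Our reduction borrows the Vandermonde encoding of Jain et al. [2024], and the device of tabulating blocks of an LWE sample, found in Bangachev et al. [2024] and Vardi [2026]. It also uses a variant of the dual polynomial for OR of Špalek [2008]. We amplify it in the spirit of the dual witness of Thaler [2016] for the ODD-MAX-BIT function of Beigel [1994]. Our contribution there is to combine these tools with essentially no loss in the exponent of $\mu$.

## 3 THE PDM WITHOUT FEEDBACK

A document is a probability vector $\theta$ on the topics $[T]$. For $A\subseteq[T]$, write $\theta(A)=\sum_{t\in A}\theta_t$. An unknown map $\ell:[T]\to[k]\cup\{?\}$, with $k\ge2$, determines the predictive topics $P=\{t:\ell(t)\ne\,?\}$, and $s=|P|$. Every document has predictive mass $\theta(P)>0$, and its label $Y$ has distribution
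$$p_y(\theta)=\frac{\theta(\ell^{-1}(y))}{\theta(P)}.$$
Labeled documents are drawn independently, and the distribution of $\theta$ is arbitrary.

A predictor $h$ maps documents to distributions on $[k]$. Writing $\mathrm{TV}$ for total variation distance, we define its *risk* and *weighted risk* by
$$R(h)=\mathbb E_\theta\big[\mathrm{TV}(p(\theta),h(\theta))^2\big],\qquad R_P(h)=\mathbb E_\theta\big[\theta(P)\,\mathrm{TV}(p(\theta),h(\theta))^2\big].$$
For every $\mu>0$,
$$R(h)\le R_P(h)/\mu+\Pr(\theta(P)<\mu).\tag{1}$$
Predicting the most likely label under $h$ gives classification error within $2\sqrt{R(h)}$ of the Bayes error.

### 3.1 Learning a PDM from Labels Alone

Algorithm 1 keeps a weight $w_{ty}$ for each active topic $t$ and each label $y$. A topic becomes active once it has contributed a full document's worth of mass to the data. The algorithm never rounds its weights to a map $\ell$, which is why the NP-hardness result does not apply to it.

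> **Algorithm 1** Multiplicative PDM learner
>
> **Input:** step size $\eta\in(0,1/2]$, number of rounds $n$
>
> **Initialize:** active set $A=\emptyset$
>
> **for** $i=1,\dots,n$ **do**
>
> 1. Define $h_i$ by $h_i(\theta)_y\propto\sum_{t\in A}w_{ty}\theta_t$, taking the uniform distribution if $\theta(A)=0$.
> 2. Receive $(\theta,Y)$, and let $\hat p=h_i(\theta)$.
> 3. If $\theta(A)>0$, set $Z=1$ and update, for all $t\in A$ and $y\in[k]$,
> $$w_{ty}\leftarrow w_{ty}\left(1+\frac{\eta\theta_t}{Z}\left(\frac{\mathbf 1[y=Y]}{\hat p_Y}-1\right)\right).$$
> 4. Activate each $t\notin A$ whose total mass in the documents seen so far is at least $1$: add it to $A$ and set $w_{ty}=1/k$ for all $y$.
>
> **Output:** $h=\frac1n\sum_i h_i$

The scale $Z$ will be changed in Section 5. A round takes $O(k)$ arithmetic operations per topic present in the document.

The update conserves the total weight. Whenever the prediction is poor, it also raises the expected sum of the logarithms of the correct weights $w_{t,\ell(t)}$, at a rate proportional to the predictive mass. These two facts limit how long the predictions can remain poor.

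### 3.2 Theoretical Guarantees

**Label complexity.** The following holds with no assumption beyond the model itself.

**Theorem 1.** *For every PDM, every distribution on documents, and every $n\ge s$, the output of Algorithm 1 satisfies*
$$\mathbb E\,R_P(h)\le\eta+\frac{4s\ln(ekn/s)}{\eta n}.$$
*Consequently, there is an absolute constant $C_0$ such that for any $\mu,\epsilon\in(0,1]$, the choice*
$$\eta=\frac{\mu\epsilon}{2},\qquad n\ge\frac{C_0\,s}{\mu^2\epsilon^2}\ln\frac{k}{\mu\epsilon}$$
*gives $\mathbb E\,R(h)\le\epsilon+\Pr(\theta(P)<\mu)$.*

(Proof in Section A.2.) The bound does not involve $T$. Topics may be arbitrarily correlated, and individual predictive topics may be arbitrarily rare.

**Optimality.** The dependence on $s$ and $k$ cannot be improved, even with unlimited computation.

**Theorem 2.** *Let $k$ be even and let $s$ be a multiple of $k$. There are a distribution on documents and a family of PDMs, each with $s$ predictive topics and $\theta(P)=1$, such that any learner that achieves expected risk at most $10^{-5}$ on the whole family from $n$ labeled documents has*
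$$n\ge\frac s8\log_2k-1.$$

(Proof in Section A.3.)

## 4 SMALL PREDICTIVE MASS

Small predictive mass is no statistical obstacle. If a predictor has risk above $\epsilon$, the square root of its likelihood ratio against the truth has expectation at most $1-\epsilon/2$ on each example. By Markov's inequality and a union bound, exhaustive maximum likelihood over PDMs with $s$ predictive topics therefore succeeds with $O(s\log(Tk)/\epsilon)$ labels, whatever the value of $\mu$. We now ask what an efficient learner has to pay.

### 4.1 A Second-Order Algorithm

Algorithm 2 reduces the dependence on $1/\mu$ and $1/\epsilon$ from quadratic to nearly linear, at the cost of a factor depending on $T$ and $k$. Here $e_y$ is the $y$th coordinate vector of $\mathbb R^k$, and $\|u\|_M^2=u^\top Mu$.

> **Algorithm 2** Second-order PDM learner
>
> **Initialize:** $w=0\in\mathbb R^{Tk}$, $M=I_{Tk}$
>
> **for** $i=1,\dots,n$ **do**
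>
> 1. Define $h_i$ by $h_i(\theta)_y\propto\sum_tw_{ty}\theta_t$, taking the uniform distribution if all these sums vanish.
> 2. Receive $(\theta,Y)$. Let $\hat p=h_i(\theta)$ and $g_{ty}=\theta_t\langle e_Y-\hat p,\ e_y-\hat p\rangle$.
> 3. Set $M\leftarrow M+gg^\top$.
> 4. Replace $w$ by the nonnegative vector closest to $w+2M^{-1}g$ in the norm $\|\cdot\|_M$.
>
> **Output:** $h=\frac1n\sum_ih_i$

Each round solves one convex quadratic program.

**Theorem 3.** *For every PDM and every distribution on documents, Algorithm 2 satisfies*
$$\mathbb E\,R_P(h)\le \frac{Tk^2\ln(5n)}{n}.$$
*In particular, if $\theta(P)\ge\mu$ for all documents, then $\tilde O(Tk^2/(\mu\epsilon))$ labels give expected risk at most $\epsilon$.*

(Proof in Section B.1.)

### 4.2 The Exponent of the Predictive Mass Is Optimal

In dimension $N$, let $q$ be the least prime that is at least $N^2$. Let $\chi$ be the discrete Gaussian on $\mathbb Z$ whose width is a sufficiently large constant times $\sqrt N$. The LWE problem is to distinguish uniform samples $(u,b)\in\mathbb Z_q^N\times\mathbb Z_q$ from samples in which $u$ is uniform and $b=\langle u,\sigma\rangle+e$. Here $e\sim\chi$ is fresh noise, and $\sigma$ is a uniformly random secret shared by all samples. The following is a special case of Assumption 2.4 of Diakonikolas et al. [2022].

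**Assumption 1.** *For every constant $\beta<1$, no algorithm using $2^{O(N^\beta)}$ time and samples solves LWE with constant advantage.*

**Theorem 4.** *Suppose Assumption 1 holds, and fix constants $\delta\in(0,1)$ and $C\ge1$. No algorithm running in time polynomial in $T$ has the following guarantee: for every PDM with $k=2$ and every distribution on documents satisfying*
$$\theta(P)\ge T^{-(1+\delta)C},$$
*it takes $T^C$ labeled documents and, with probability at least $2/3$, returns an efficiently evaluable predictor of risk at most $T^{-\delta}$.*

(Proof in Sections B.2 and B.3.) The data here really are generated by a PDM, and the predictor may have any form.

To compare the two bounds, take $k=2$, $\epsilon=T^{-\delta}$ and $\mu=T^{-a}$ with $a>1$. Theorem 3 uses $\tilde O(T^{a+1+\delta})$ labels. Theorem 4, applied with a sufficiently small $\delta'\le\delta$, rules out $T^{a'}$ labels for every $a'<a$. Since $a$ is arbitrary, no efficient learner has label complexity $\mathrm{poly}(T,1/\epsilon)\,\mu^{-b}$ with $b<1$.

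## 5 LEARNING WITH MISLEADING FEEDBACK

Feedback can remove the factor $1/\mu$ by screening out the irrelevant topics that dominate a document. The labels can then do the rest.

Suppose the learner receives independent copies of $(\theta,Y,S)$, where $S\subseteq[T]$ is the set of topics selected by the annotator's feedback. Following Poulis and Dasgupta, define the prevalence of $t\in P$ as $\gamma_t=\mathbb E[\theta_t/\theta(P)]$.

**Assumption 2.** *There are $\mu,\lambda,c_o\in(0,1]$ and a set $Q\supseteq P$, unknown to the learner, such that $\theta(P)\ge\mu\,\theta(Q)$ for all documents, and:*

- *(a) for every $t\notin Q$ and every label $y$, $\Pr(Y=y\mid t\in S)\le\lambda/2$;*
- *(b) for every $t\in P$, some label $y$ has $\Pr(Y=y\mid t\in S)\ge2\lambda$;*
- *(c) for every $t\in P$, $\Pr(t\in S)\ge c_o\gamma_t$.*

*Conditions (a) and (b) are waived for topics that are never selected.*

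The two assumptions of Poulis and Dasgupta imply this one with $Q=P$ and $\mu=1$. Their first assumption gives (a) and (b), and they derive (c) from their second in the proof of their Theorem 3.

Assumption 2 allows considerably more. Feedback on $Q\setminus P$ is unrestricted, and the label in (b) may be the wrong one. For example, when $k=2$ their first assumption forbids the annotator from ever selecting an irrelevant topic. With $\lambda=1/4$, our conditions (a) and (b) hold for every annotator whose selections stay inside $Q$.

> **Algorithm 3** PDM learner with screening
>
> **Input:** $\eta$, $n$, $\lambda$, $n_o$
>
> Run Algorithm 1 with two changes.
>
> - In step 3, use $Z=\theta(A)$.
> - In step 4, test a topic when it is selected for the $n_o$th time. Activate it if and only if some label accompanied at least $\lambda n_o$ of those selections.

The test is that of Poulis and Dasgupta, except that the label it suggests is discarded.

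**Theorem 5.** *Suppose Assumption 2 holds, and let $\epsilon\in(0,1]$. Set $\eta=\mu\epsilon/4$ and $n_o=\lceil(6/\lambda)\ln(16Tk/(\mu\epsilon))\rceil$. Then Algorithm 3 has $\mathbb E\,R(h)\le\epsilon$ whenever*
$$n\ge\frac{16\,s\ln(ekT/s)}{\mu^2\epsilon^2}+\frac{12\,s\,n_o}{c_o\mu\epsilon}.$$

(Proof in Section C.) For constant $\mu,\lambda,c_o,\epsilon$ this is $O(s\log(Tk))$, however small the predictive mass of the unscreened documents may be. For instance, an annotator who selects the topic that generated the label satisfies Assumption 2 with $\mu=c_o=1$ and $\lambda=1/2$. With such an annotator, the hard instances of Theorem 4 can be learned from a number of labels that does not depend on their predictive mass.

## Conclusion

At constant predictive mass and constant accuracy, a PDM can be learned efficiently from the optimal $\Theta(s\log k)$ labels, with no feedback. As the mass $\mu$ decreases, efficient learners pay a factor of essentially $1/\mu$, assuming the hardness of LWE. Feature feedback removes this factor, even if it is misleading about the labels of topics.

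Two questions remain. We do not know whether one efficient algorithm can be both independent of $T$ and nearly linear in $1/(\mu\epsilon)$. We also do not know whether Theorem 4 holds at constant risk.

# Appendix

## A Learning from labels alone

### A.1 Analysis of the multiplicative update

The next lemma covers both Algorithm 1 and Algorithm 3. Let $\theta^i$ be the $i$th document, $A_i$ the active set at the start of round $i$, and $Z_i$ the scale used in that round. Define
$$\Delta_i=\mathrm{TV}(p(\theta^i),h_i(\theta^i))^2,\qquad \rho_i=\frac{\theta^i(P\cap A_i)}{Z_i},\qquad \xi_i=\frac{\theta^i(P\setminus A_i)}{\theta^i(P)},$$
with $\rho_i=0$ if $\theta^i(A_i)=0$. All three quantities lie in $[0,1]$.

**Lemma 6.** *Suppose at most $a$ topics are ever activated, where $a\ge s$. Then*
$$\sum_{i=1}^n\mathbb E[\rho_i\Delta_i]\le\frac{s\ln(eka/s)}{\eta}+\eta n+2\sum_{i=1}^n\mathbb E[\rho_i\xi_i].$$

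*Proof.* Within a round, drop the index $i$ and write $x_t=\theta_t/Z$ for $t\in A$. Since $\eta x_t\le1/2$, the weights stay positive. Let $W=\sum_{t\in A,y}w_{ty}x_t$. Step 3 changes the total weight by
$$\eta\left(\frac{\hat p_YW}{\hat p_Y}-W\right)=0.$$
Each activation adds weight $1$, so the total weight is always $|A|$.

Consider the potential
$$\Phi=\sum_{t\in P\cap A}\ln(k\,w_{t,\ell(t)}).$$
It starts at zero, and activations do not change it. If $s'=|P\cap A|\ge1$, concavity of the logarithm gives
$$\Phi\le s'\ln(ka/s')\le s\ln(eka/s),\tag{2}$$
because $u\mapsto u\ln(eka/u)$ increases on $(0,ka]$. The final bound also holds when $s'=0$.

We claim that, given the past and the current document, the change in $\Phi$ satisfies
$$\mathbb E[\Phi_{\rm new}-\Phi]\ge\tfrac43\eta\,(\rho\Delta-2\rho\xi-\eta).\tag{3}$$
Summing (3) over the rounds and applying (2) proves the lemma.

If $\rho=0$, then $\Phi$ does not change and (3) holds. Otherwise, put $\beta=\eta\rho\le1/2$ and
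$$p'_y=\frac{\theta(\ell^{-1}(y)\cap A)}{\theta(P\cap A)}.$$
Then $p=(1-\xi)p'+\xi p''$ for some distribution $p''$. Using $1-u+v\ge(1-u)(1+v)$ for $u,v\ge0$, we get
$$\begin{aligned}
\Phi_{\rm new}-\Phi&\ge\sum_{t\in P\cap A}\ln(1-\eta x_t)+\sum_{t\in A:\ \ell(t)=Y}\ln\left(1+\frac{\eta x_t}{\hat p_Y}\right)\\
&\ge\ln(1-\beta)+\ln\left(1+\beta\frac{p'_Y}{\hat p_Y}\right).
\end{aligned}$$
The last term is nonnegative, so its expectation under $p$ is at least $1-\xi$ times its expectation under $p'$. By concavity,
$$\ln(1+\beta u)\ge\ln(1+\beta)+\frac{\beta}{1+\beta}\ln u\qquad(u>0).$$
Therefore
$$\begin{aligned}
\mathbb E[\Phi_{\rm new}-\Phi]&\ge\ln(1-\beta)+(1-\xi)\left(\ln(1+\beta)+\frac{\beta}{1+\beta}\mathrm{KL}(p'\|\hat p)\right)\\
&\ge\ln(1-\beta^2)-\xi\beta+\tfrac23\beta(1-\xi)\,\mathrm{KL}(p'\|\hat p).
\end{aligned}$$
Convexity of $\mathrm{TV}^2$ and Pinsker's inequality give
$$\Delta\le\xi+(1-\xi)\mathrm{TV}(p',\hat p)^2\le\xi+\tfrac12(1-\xi)\,\mathrm{KL}(p'\|\hat p).$$
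Also $\ln(1-\beta^2)\ge-\frac43\beta^2\ge-\frac43\eta^2$. The expected change is thus at least $\frac43\beta\Delta-\frac73\beta\xi-\frac43\eta^2$, which implies (3). $\square$

### A.2 Proof of Theorem 1

*Proof.* The $n$ documents have total mass $n$, so at most $n$ topics are activated. Each topic accumulates mass less than $2$ during the rounds that it starts as inactive. Hence
$$\sum_i\theta^i(P\setminus A_i)\le2s.$$
Since $Z_i=1$, we have $\theta^i(P)=\rho_i+\theta^i(P\setminus A_i)$ and $\rho_i\xi_i\le\theta^i(P\setminus A_i)$. Put $H=s\ln(ekn/s)\ge s$. Lemma 6 gives
$$\sum_i\mathbb E[\theta^i(P)\Delta_i]\le\frac H\eta+\eta n+6s\le\frac{4H}{\eta}+\eta n.$$
The predictor $h_i$ is independent of $\theta^i$, so the left side equals $\sum_i\mathbb E\,R_P(h_i)$. Convexity of $R_P$ proves the first claim.

If $n/s$ is at least a sufficiently large constant times $\eta^{-2}\ln(k/\eta)$, then $4H/(\eta n)\le\eta$. Thus $\mathbb E\,R_P(h)\le2\eta=\mu\epsilon$, and (1) proves the second claim. $\square$

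### A.3 Proof of Theorem 2

*Proof.* Divide $s$ topics into groups of size $k$. To draw a document, choose a uniformly random group and a uniformly random subset $U$ of $k/2$ of its topics, and let $\theta$ be uniform on $U$. Let $\mathcal L$ consist of the maps $\ell$ that are bijections from each group to $[k]$. Then
$$|\mathcal L|=(k!)^{s/k}\ge k^{s/2}.$$
Under $\ell$, the label distribution $p^\ell(\theta)$ is uniform on $\ell(U)$. Its KL divergence from the uniform distribution on $[k]$ is $\ln2$. So if $\ell$ is uniform on $\mathcal L$, its mutual information with $n$ labeled documents is at most $n\ln2$.

Suppose $\ell$ and $\ell'$ differ on $j$ topics of a group. Then $j$ labels have different preimages in that group. Given that this group is chosen, each of those labels lies in $\ell(U)\setminus\ell'(U)$ with probability $(k/2)^2/(k(k-1))\ge1/4$. Moreover, $\mathrm{TV}(p^\ell,p^{\ell'})=(2/k)|\ell(U)\setminus\ell'(U)|$. Averaging over groups, the fraction of topics on which $\ell$ and $\ell'$ differ is at most $2\,\mathbb E_\theta\mathrm{TV}(p^\ell,p^{\ell'})$.

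With probability at least $1/2$, the learner's output has $R(h)\le2\cdot10^{-5}$, and hence $\mathbb E_\theta\mathrm{TV}(p^\ell,h)\le1/200$. Let $\hat\ell\in\mathcal L$ minimize $\mathbb E_\theta\mathrm{TV}(p^{\hat\ell},h)$. On this event, $\hat\ell$ and $\ell$ differ on at most $s/40$ topics. The number of maps within that distance of $\hat\ell$ is at most
$$2^{0.17s}k^{s/40}\le k^{s/4},$$
since the binary entropy of $1/40$ is below $0.17$. Fano's inequality for lists now gives
$$\frac12\ln\frac{k^{s/2}}{k^{s/4}}\le n\ln2+\ln2,$$
which is the claimed bound. $\square$

## B Small predictive mass

### B.1 Proof of Theorem 3

*Proof.* Let $w^*_{ty}=\mathbf 1[\ell(t)=y]$. Let $w_i$ be the weight vector at the start of round $i$, and let $g_i,M_i$ be the values computed in that round, with $M_0=I$. For any $u\in\mathbb R^{Tk}$,
$$\langle g_i,u\rangle=\Big\langle e_Y-\hat p,\ \sum_{t,y}u_{ty}\theta_t(e_y-\hat p)\Big\rangle.$$
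By the definition of $\hat p$, this vanishes at $u=w_i$. At $u=w^*$ it equals
$$z_i:=\theta(P)\langle e_Y-\hat p,\ p-\hat p\rangle.$$
Given the past and the document, $\mathbb Ez_i=\theta(P)\|p-\hat p\|_2^2$. Since $\|e_Y-\hat p\|_2^2\le2$ and $\theta(P)\le1$, we also have $z_i^2\le2\theta(P)\|p-\hat p\|_2^2$. Consequently,
$$\mathbb E[4z_i-z_i^2]\ge2\theta(P)\|p-\hat p\|_2^2\ge\frac8k\,\theta(P)\,\mathrm{TV}(p,\hat p)^2.\tag{4}$$

The rest follows Hazan et al. [2007]. Projection does not increase the distance to $w^*$, so
$$\|w_{i+1}-w^*\|_{M_i}^2\le\|w_i-w^*\|_{M_{i-1}}^2+z_i^2-4z_i+4g_i^\top M_i^{-1}g_i.\tag{5}$$
Furthermore,
$$g_i^\top M_i^{-1}g_i=1-\frac{\det M_{i-1}}{\det M_i}\le\ln\frac{\det M_i}{\det M_{i-1}}.$$
As $|g_{ty}|\le2\theta_t$, we have $\|g_i\|_2^2\le4k$. Bounding the determinant through the trace gives $\det M_n\le(1+4n/T)^{Tk}$. Summing (5),
$$\sum_i(4z_i-z_i^2)\le s+4Tk\ln(5n).$$
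By (4) and convexity,
$$\mathbb E\,R_P(h)\le\frac{k}{8n}\big(s+4Tk\ln(5n)\big)\le\frac{Tk^2\ln(5n)}{n}.$$
The second claim follows from (1). $\square$

The last inequality has enough slack to absorb an error of $1/n$ in each use of (5). The projections therefore need only be computed to inverse-polynomial accuracy.

### B.2 A signed measure with geometric decay

Call a function on $\{0,\dots,L\}^m$ *$D$-null* if it is orthogonal to every function of fewer than $D$ coordinates. Write $|v|=\max_iv_i$.

**Lemma 7.** *Let $K\ge14$, $D\ge2$ and $L\ge1$ be integers. Put $m=KD^2$, $\tau=7/K$ and $\Lambda=2(L+1)^m/\tau$. There is a rational $D$-null function $\Psi$ on $\{0,\dots,L\}^m$, computable in time polynomial in $(L+1)^m$, such that*
$$|\Psi(v)|\le\Lambda\tau^{|v|}\ \text{ for all }v,\qquad(-1)^{|v|}\Psi(v)\ge\tau^{|v|}\ \text{ whenever }|v|<L.$$

*Proof.* Take the $D$ nodes $1$ and $Kj^2$, for $1\le j\le D-1$. For each node $u$, let $-\omega(u)$ be the value at $0$ of its Lagrange basis polynomial. Set $\omega(0)=1$, and let $\omega$ vanish elsewhere. Then
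$$\sum_u\omega(u)f(u)=0\quad\text{for every polynomial $f$ of degree less than }D.\tag{6}$$
We have $\omega(1)=-\prod_j Kj^2/(Kj^2-1)<0$. With $r=D-1$, the other weights satisfy
$$|\omega(Kj^2)|=\frac1{Kj^2-1}\prod_{i\le r,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{1}{Kj^2-1}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac4{Kj^2}.$$
So on $u\ge1$ the positive part $\omega_+$ has total mass at most $\tau$. By (6) with $f=1$, the negative part $\omega_-$ has total mass at most $1+\tau$.

Let $O_j^u$ be the Markov operator that overwrites a uniformly random set of $u$ coordinates with the symbol $j$. For any measure $\nu$, the function $\sum_u\omega(u)O_j^u\nu$ is $D$-null. Indeed, fix a set $I$ of fewer than $D$ coordinates. The probability that the overwritten set meets $I$ in a prescribed subset is a polynomial in $u$ of degree at most $|I|$. By (6), the marginal on $I$ vanishes.

Now fix $v$ with $J=|v|<L$, and let $\nu_J$ be the unit mass at $v$. For $j=J+1,\dots,L$, define
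$$\nu_j=\sum_{u\ge1}\omega_+(u)O_j^u\nu_{j-1},\qquad\nu'_j=\sum_{u\ge1}\omega_-(u)O_j^u\nu_{j-1}.$$
These are nonnegative measures supported on points of maximum $j$. Their masses are at most $\tau^{j-J}$ and $(1+\tau)\tau^{j-J-1}$, respectively. Each $\nu_{j-1}+\nu_j-\nu'_j$ is $D$-null. Summing these with signs $(-1)^{j-1}$ shows that
$$\Psi_v=(-1)^J\nu_J+\sum_{j=J+1}^L(-1)^j\nu'_j-(-1)^L\nu_L$$
is $D$-null.

At any point of maximum $j$, we have $|\Psi_v|\le2\tau^{j-J-1}$. If $j<L$, then also $(-1)^j\Psi_v\ge0$ at that point. Set
$$\Psi=\sum_{v:\ |v|<L}\tau^{|v|}\Psi_v.$$
The upper bound follows by adding at most $(L+1)^m$ terms. For the lower bound at a point $v$ with $|v|<L$, all terms have the same sign there, and the term indexed by $v$ has magnitude $\tau^{|v|}$. The formulas above also give the stated running time. $\square$

### B.3 Proof of Theorem 4

*Proof.* We turn a learner into an LWE distinguisher. The distinguisher generates documents whose labels nearly follow a PDM if its samples come from LWE, and are independent fair coins if its samples are uniform. Labels are written as $\pm1$, and asymptotics are as $N\to\infty$.

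**Parameters.** Fix $c\in(0,1/8)$ with $(1+c)(1+2c)<1+\delta$. Put
$$K=\lceil\sqrt N\rceil,\qquad D=\lceil N^c\rceil,\qquad d=\lceil N/D\rceil,\qquad m=KD^2,\qquad\tau=7/K.$$
Let $L$ be the least integer with $\tau^{2L}\le q^{-d(1+c)C}$. Then $L=O(d)$, so $L<N$ for large $N$. Take $\Psi$ and $\Lambda$ from Lemma 7, and set
$$B=\frac{2m}\tau,\qquad\phi=\frac1{2m\|\Psi\|_1},\qquad T=2m(D+L+1)q^d+2.$$
Since $\Psi(0)\ge1$, we have $\phi m\le1/2$.

Here $\ln T=(1+o(1))\,d\ln q=\Theta(N^{1-c}\ln N)$, while $mD=O(N^{1/2+3c})=o(N^{1-c})$. Hence
$$q^{mD},\quad(L+1)^m,\quad\Lambda,\quad1/\phi\quad\text{are all }T^{o(1)}.\tag{7}$$
Also $\ln B/\ln(1/\tau)\to2+4c$, so
$$\tau^{L}=T^{-(1+c)C/2+o(1)},\qquad B^L=T^{(1+c)(1+2c)C+o(1)}.\tag{8}$$

The distinguisher will use $\mathrm{poly}(T)\le2^{O(N^{1-c/2})}$ time and samples. The noise exceeds $N/4$ in absolute value with probability $e^{-\Omega(N)}$. At a total cost of $o(1)$ in statistical distance, we may therefore condition $\chi$ on $|e|\le N/4$. Computing all sampling probabilities to accuracy $2^{-N}$ likewise costs $o(1)$. Let $\zeta=\exp(2\pi\mathrm i/q)$ and $\kappa=\mathbb E\zeta^e$. By symmetry $\kappa$ is real, and $1/2\le\kappa\le1$.

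**Arrays.** Pad the secret with zeros, and each sample vector $u$ with uniform entries, to reach dimension $Dd$. Split them into blocks $\sigma_l,u_l\in\mathbb Z_q^d$, for $0\le l<D$.

Assign distinct nonzero elements $x_r\in\mathbb Z_q$ to the *cells* $r\in[m]\times[D]$. This is possible because $mD<q$. Define
$$\sigma^{(r)}=\sum_{l=0}^{D-1}x_r^l\,\sigma_l.$$
An *array* $a$ holds a vector $a_r\in\mathbb Z_q^d$ in each cell. Its *hidden values* are $X_r=\langle a_r,\sigma^{(r)}\rangle$.

The *permitted* hidden values are $0,N,\dots,LN$ in the cells $(i,1)$, and $0$ in all other cells. An array is *open* if all its hidden values are permitted. In that case, its *level vector* $v\in\{0,\dots,L\}^m$ is defined by $X_{(i,1)}=v_iN$. Distinct numbers among $0,N,\dots,LN$ are at circular distance at least $N$ modulo $q$.

**The PDM.** An array defines a document by normalizing the weights in the following table. The indices range over cells $r$, rows $i\in[m]$, vectors $z\in\mathbb Z_q^d$, levels $0\le j\le L$, and signs $y=\pm1$.

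| Topic | Weight in the document of $a$ | Predictive, with label $y$, exactly when |
|---|---|---|
| $(r,z,y)$ | $\mathbf 1[a_r=z]\,B^L/2$ | $\langle z,\sigma^{(r)}\rangle$ is not permitted in cell $r$ |
| $(i,z,j,y)$ | $\mathbf 1[a_{(i,1)}=z]\,B^j(1+y\phi(-\tau)^j)/2$ | $\langle z,\sigma^{(i,1)}\rangle=jN$ |

There are two further predictive topics, with opposite labels. They occur only in a single *dummy* document, which gives them equal weight. This makes $T$ topics in all. Distinct arrays give distinct documents, and the document can be computed from the array without knowing the secret.

Before normalization, the total weight of an array's document is at most $3mDB^L$, and its predictive weight is at least $1$. By (8) and the choice of $c$, every document has $\theta(P)\ge T^{-(1+\delta)C}$ for large $N$.

Let $F$ denote the mean label under this PDM. It is zero on the dummy. On an array that is not open, the predictive weight is at least $B^L$, and topics of the first kind cancel in pairs. Thus
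$$|F|\le\frac{\phi m(\tau B)^L}{B^L}\le\tau^L\qquad\text{on arrays that are not open.}\tag{9}$$
On an open array with level vector $v$, the mean label is
$$F(v)=\phi\,\frac{\sum_i(-2m)^{v_i}}{\sum_iB^{v_i}}.$$
Put $J=|v|$. The sum in the numerator, multiplied by $(-1)^J$, lies between $(2m)^J/2$ and $m(2m)^J$. The denominator lies between $B^J$ and $mB^J$. Therefore
$$\frac{\phi\tau^{|v|}}{2m}\le(-1)^{|v|}F(v)\le\phi m\tau^{|v|}.\tag{10}$$

**Lifting a sample.** Let $I$ be a set of cells, and let $\alpha\in\mathbb Z_q^I$ have at least $D$ nonzero entries. Given a fresh sample $(u,b)$, choose $(a_r)_{r\in I}$ uniformly subject to
$$\sum_{r\in I}\alpha_rx_r^l\,a_r=u_l\qquad(0\le l<D).$$
The linear map on the left is surjective, by the Vandermonde determinant. Hence $(a_r)_{r\in I}$ is uniformly distributed. In the LWE case,
$$b=\sum_{r\in I}\alpha_rX_r+e,$$
with $e$ independent of these vectors. In the uniform case, $b$ is uniform and independent of them. We call this procedure *lifting along $\alpha$*.

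**Generating examples.** Define $G$ on $\mathbb Z_q^{mD}$ by $G(X)=\Psi(v)/\|\Psi\|_1$ if all entries of $X$ are permitted and its level vector is $v$, and by $G(X)=0$ otherwise. Let
$$\hat G(\alpha)=\sum_XG(X)\zeta^{-\alpha\cdot X}.$$
Then $|\hat G(\alpha)|\le1$. Since $\Psi$ is $D$-null, $\hat G(\alpha)=0$ whenever $\alpha$ has fewer than $D$ nonzero entries.

Set $\pi(v)=0$ if $|v|=L$, and otherwise
$$\pi(v)=\frac{\kappa\Psi(v)}{\|\Psi\|_1F(v)}-1.$$
Lemma 7 and (10) give $0\le\pi(v)\le4m^2\Lambda$. So $W:=1+\sum_v\pi(v)$ is $T^{o(1)}$. None of these quantities depends on the secret.

Each example is generated from fresh samples, by one of the following branches.

- *Signal branch, with probability $1/W$.* Choose $\alpha\in\mathbb Z_q^{mD}$ uniformly. If it has at least $D$ nonzero entries, lift a sample along $\alpha$. Output the resulting array with a random label of mean $\mathrm{Re}(\hat G(\alpha)\zeta^b)$. For any other $\alpha$, output a uniform array with a fair label.
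- *Padding branch $v$, with probability $\pi(v)/W$.* For each row $i$, lift a sample along the all-ones vector on the $D$ cells of that row. This gives row $i$ of an array and a value $b_i$. If every $b_i$ is within circular distance $N/4$ of $v_iN$, output the array. Otherwise, output the dummy. In both cases, attach a fair label.

In the uniform case, the label is a fair coin independent of the document.

**The examples nearly follow the PDM.** Now consider the LWE case, with the secret fixed. In the signal branch, the array is uniform and independent of $(\alpha,e)$. By Fourier inversion, its mean label is
$$\kappa\,\mathrm{Re}\,\mathbb E_\alpha\big[\hat G(\alpha)\zeta^{\alpha\cdot X}\big]=\kappa G(X).$$
In padding branch $v$, the proposed array is uniform. If it is open with level vector $v'$, then $b_i=v'_iN+e_i$, so it is output exactly when $v'=v$.

It follows that each open array with level vector $v$ is output with total probability $q^{-mD}(1+\pi(v))/W$, and its mean label is
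$$\tilde F=\frac{\kappa\Psi(v)}{\|\Psi\|_1(1+\pi(v))}.$$
On all other documents, the mean label is $\tilde F=0$.

By the choice of $\pi$, we have $\tilde F=F$ on open arrays with $|v|<L$. On every other document, $|F|$ and $|\tilde F|$ are both at most $\Lambda\tau^L$, by (9), (10) and Lemma 7.

Compare a generated example with one that has the same document distribution but is labeled by the PDM. Bounding KL divergence by $\chi^2$ divergence, the two have KL divergence at most
$$\mathbb E\,\frac{(\tilde F-F)^2}{1-F^2}\le8\Lambda^2\tau^{2L}=T^{-(1+c)C+o(1)}.$$
By Pinsker's inequality, $T^C$ generated examples are within statistical distance $o(1)$ of $T^C$ examples from the PDM.

**The test.** Run the learner on $T^C$ generated examples. Enforce its time bounds, and replace any invalid prediction by the uniform distribution. Let $f(\theta)\in[-1,1]$ be the mean label under its output $h$. Generate $T$ more examples, and accept if the average of $Yf(\theta)$ over them exceeds $T^{-1/4}$.

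In the uniform case $\mathbb E[Yf]=0$. By Chebyshev's inequality, the test accepts with probability at most $T^{-1/2}$.

In the LWE case, with probability at least $2/3-o(1)$,
$$\mathbb E(F-f)^2=4R(h)\le4T^{-\delta}.$$
The map $a\mapsto X$ is linear, so a uniform array has $X=0$ with probability at least $q^{-mD}$. On such arrays $F=\phi$. By (7),
$$\mathbb EF^2\ge\phi^2q^{-mD}/W=T^{-o(1)}.$$
Consequently, when the learner succeeds and $N$ is large,
$$\mathbb E[Yf]=\mathbb E[\tilde Ff]\ge\mathbb EF^2-2T^{-\delta/2}-2\Lambda\tau^L\ge2T^{-1/4}.$$
The test then accepts with probability $1-o(1)$. The distinguisher has advantage at least $2/3-o(1)$ and runs in time $2^{O(N^{1-c/2})}$, contradicting Assumption 1. $\square$

## C Proof of Theorem 5

*Proof.* Put $\delta=\mu\epsilon/16$, and extend the sequence of examples indefinitely. For each topic $t$ with $\Pr(t\in S)>0$, the labels accompanying its selections are independent draws from the law of $Y$ given $t\in S$.

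By multiplicative Chernoff bounds, a topic outside $Q$ passes its test with probability at most $ke^{-\lambda n_o/6}$. A topic in $P$ fails its test with probability at most $e^{-\lambda n_o/4}$. Let $\mathcal E$ be the event that either kind of error ever occurs. Then
$$\Pr(\mathcal E)\le Tke^{-\lambda n_o/6}\le\delta.$$

Use the notation of Section A.1. For $t\in P$ with $\gamma_t>0$, let $N_t$ be the round of its $n_o$th selection. Condition (c) gives $\mathbb EN_t\le n_o/(c_o\gamma_t)$. Since $A_i$ is independent of $\theta^i$ and $\sum_{t\in P}\gamma_t=1$,
$$\sum_{i=1}^n\mathbb E\xi_i=\sum_{t\in P}\gamma_t\sum_{i=1}^n\Pr(t\notin A_i)\le\sum_{t:\ \gamma_t>0}\gamma_t(\delta n+\mathbb EN_t)\le\delta n+\frac{sn_o}{c_o}.\tag{11}$$

Outside $\mathcal E$ we have $A_i\subseteq Q$, and so
$$\rho_i\ge\frac{\theta^i(P\cap A_i)}{\theta^i(Q)}\ge\mu(1-\xi_i).$$
Hence, on every outcome, $\mu\Delta_i\le\rho_i\Delta_i+\xi_i+\mathbf 1[\mathcal E]$. Applying Lemma 6 with $a=T$, and then (11), gives
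$$\mu\sum_{i=1}^n\mathbb E\Delta_i\le\frac{s\ln(ekT/s)}{\eta}+\eta n+4\delta n+\frac{3sn_o}{c_o}.$$
With the stated parameters, each of the four terms on the right is at most $\mu\epsilon n/4$. Finally, $\mathbb E\Delta_i=\mathbb E\,R(h_i)$, and convexity of the risk gives $\mathbb E\,R(h)\le\epsilon$. $\square$
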